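# A Change-of-Measure Proof of Validity for Ranking and Selection with Variance-Dependent Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*— Wu, Liu and Luo state that their known variance procedure KVAS selects the best of $k$ normal systems with probability at least $1-\alpha$. We prove this, with their constant, for independent systems and sampling rules that follow a fixed schedule, such as their variance-based rule. The proof uses one likelihood ratio, one sign change and an elementary correlation inequality, and no Brownian motion. Neither restriction can simply be dropped. The theorem as printed is false for correlated systems, and it is false for independent systems under their mean-dependent rule, in an example with $\alpha$ close to $1/2$. For independent systems under that rule, we prove validity with a larger constant. We also give a short proof of their asymptotic theorem for the unknown variance procedure UVAS, under either rule, when the systems are held fixed.**

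## I. INTRODUCTION

A ranking and selection procedure samples $k$ systems in order to find the one with the largest mean. In the indifference-zone formulation of [1], the probability of correct selection (PCS) must be at least $1-\alpha$ whenever the best mean exceeds all others by at least $\delta$. Fully sequential procedures such as [10] and [7] discard a system when a pairwise statistic leaves a triangular region. Hong [5] lets the sample sizes depend on the variances. Wu, Liu and Luo [12] let them depend on the sample means too. Their Theorem 1 asserts finite-time validity for known variances, and their Theorem 2 asserts asymptotic validity for unknown variances.

The known variance arguments in [5] and [12] bound the error of a single comparison in several steps. They represent the statistic by a Brownian motion, pass from discrete to continuous observation by a lemma of [6], reduce to the smallest drift, and apply Fabian's exit probability [3]. We replace all of these steps by one calculation with normal densities.

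The ideas behind that calculation are classical. Likelihood ratios that are invariant under a common shift were used for two populations in [11]. Bounding the error of a triangular test by a likelihood ratio times a probability that equals $1/2$ by symmetry is familiar from Lorden's work [8]. The correlation inequality is due to Harris [4]. For adaptive rules, the closest work is [2], which obtains finite-sample guarantees by modifying Paulson's bound. Our bound for such rules applies the exponential bound used in [10] to each system separately, in the spirit of the envelopes of [9], and we claim no priority for it.

Our contributions are:

1. A short, self-contained proof of finite-time validity for independent systems and scheduled rules. This statement is essentially that of [5]; only the proof is offered as new.
2. Two counterexamples, which show that Theorem 1 of [12] cannot be proved in its printed generality.
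3. Short proofs of a corrected guarantee for adaptive rules with independent systems, and of asymptotic validity for fixed systems.

We fall short of the printed Theorem 1 in one case that the counterexamples do not settle. We neither prove nor refute it for independent systems under the mean-dependent rule at small levels such as $\alpha=0.05$.

Section II describes the procedures. Section III treats a single comparison, and Section IV proves validity. Section V gives the counterexamples, and Section VI concludes.

## II. PROCEDURE

There are $k\ge2$ systems. The observations $X_{i1},X_{i2},\ldots$ of system $i$ are i.i.d. $N(\mu_i,\sigma_i^2)$ with $\sigma_i>0$, and $\mu_1-\mu_i\ge\delta>0$ for all $i\ge2$. The systems are *independent* if these $k$ sequences are mutually independent.

Write $\bar X_i(n)$ and $S_i^2(n)$ for the sample mean and sample variance of the first $n$ observations, and $n_i$ for the current sample size. The procedures have a boundary constant $h$, and we put $a=h/\delta$. The choice made in [12] is

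$$h_\alpha=-\log\left[2-2(1-\alpha)^{1/(k-1)}\right],\qquad 0<\alpha<1.$$

PROCEDURE 1 (KVAS)

Step 1. *Setup.* Put $I=\{1,\ldots,k\}$ and observe each system once.

Step 2. *Comparison.* Take one observation from the member of $I$ chosen by the sampling rule. Then remove every $i\in I$ for which some other $l\in I$ satisfies

$$\bar X_l(n_l)-\bar X_i(n_i)\ \ge\ \max\left\{0,\ a\left(\frac{\sigma_l^2}{n_l}+\frac{\sigma_i^2}{n_i}\right)-\frac\delta2\right\}.\tag{II.1}$$

In this case we say that $l$ *eliminates* $i$.

Step 3. *Stopping Rule.* Repeat Step 2 while $|I|>1$. Then select the remaining system.

Inequality (II.1) is the test of [12] divided by $t_{li}=(\sigma_l^2/n_l+\sigma_i^2/n_i)^{-1}$. The display in [12] has "$\forall l$". We read it as "for some $l$", which is the meaning used in the proofs there. The two readings agree in our counterexamples, where $k=2$.

PROCEDURE 2 (UVAS)

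Start with $n_0\ge2$ observations from each system. Then follow Procedure 1, with an estimate in place of $\sigma_i^2$ in both (II.1) and the sampling rule. The estimate is either the *updated* variance $S_i^2(n_i)$, as in Section II of [12], or the *first-stage* variance $S_i^2(n_0)$, as in Section III of [12].

### A. Sampling Rule

Two rules are given in [12]. We break any remaining ties by the smallest index.

*1) Slippage Configuration:* The *variance-based rule* samples the survivor with the smallest $n_i/\sigma_i^2$.

Call a rule *scheduled* if it follows a nonrandom list in which every system appears infinitely often, skipping the entries of eliminated systems. The variance-based rule is scheduled: list all pairs $(i,n)$ in increasing order of $n/\sigma_i^2$. So is the rule that samples the smallest $n_i/\sigma_i$, as in [5].

*2) General Configuration:* The *mean-dependent rule* is defined for $h>0$. (We have $h_\alpha>0$ whenever $1-\alpha>1/k$.) Let $b$ and $s$ be the survivors with the largest and second largest sample means. Put $n_s'=n_s$ and

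$$n_b'=\left\lceil\sigma_b\Big(\sum_{j\ne b}\frac{n_j^2}{\sigma_j^2}\Big)^{1/2}\right\rceil,\qquad n_i'=\left\lceil\frac{\sigma_i^2}{\sigma_s^2/n_s+(\bar X_s-\bar X_i)/a}\right\rceil\quad(i\in I\setminus\{b,s\}).$$

The rule samples the survivor with the smallest $n_i/n_i'$, and ties go to the smaller variance. Nothing below depends on whether the sum includes eliminated systems.

*3) Termination:* Call a rule *admissible* if, almost surely, a run that never stops samples at least two systems infinitely often. For two such systems the right side of (II.1) is eventually zero, so one of them is eliminated. Hence an admissible rule stops almost surely, and the selection is correct unless system 1 is eliminated.

Scheduled rules are clearly admissible, and so is the mean-dependent rule. Suppose that from some time on it samples only system $j$. At the steps where $j\ne s$, the target $n_j'$ is bounded, so eventually $n_j/n_j'>1=n_s/n_s'$. At the steps where $j=s$, we have $n_b'\ge n_j\sigma_b/\sigma_j$, so eventually $n_b/n_b'<1=n_j/n_j'$. In both cases $j$ is not chosen, which is a contradiction.

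These conclusions hold for both rules in UVAS as well, because the variance estimates are almost surely bounded away from $0$ and $\infty$.

## III. CONSTRUCTION OF THE LIKELIHOOD RATIO

The following lemma bounds the error of one comparison. It compares the true model with a model in which the two means are equal.

*Lemma 1:* Let systems $1$ and $i$ be independent, with $\Delta=\mu_1-\mu_i\ge\delta$. Let $m_r$ and $n_r$, $r\ge1$, be nonrandom nondecreasing sequences of positive integers, and put

$$D_r=\bar X_1(m_r)-\bar X_i(n_r),\qquad t_r=\left(\sigma_1^2/m_r+\sigma_i^2/n_r\right)^{-1}.$$

Let $c_r\ge\max\{0,a/t_r-\delta/2\}$ be nonrandom and eventually zero, and let $T=\min\{r:|D_r|\ge c_r\}$. Then

$$\Pr\{D_T\le0\}\le\tfrac12e^{-a\delta}.$$

*Proof:* Let $Q_\theta$ be the law under which both means equal $\theta$. Fix $r$. The event $B_r=\{T=r,\ D_r\le0\}$ depends only on the first $m_r$ and $n_r$ observations of the two systems. It is unchanged by a common shift, so $Q_\theta(B_r)=Q_0(B_r)$ for every $\theta$.

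Write $u=\sigma_1^2/m_r$, $v=\sigma_i^2/n_r$ and $t=t_r=1/(u+v)$. Choose

$$\theta=\mu_1-\Delta tu=\mu_i+\Delta tv.$$

For these observations, the log likelihood ratio of the true law to $Q_\theta$ is

$$\Delta t\,[\bar X_1(m_r)-\theta]-\frac{\Delta^2t^2u}{2}-\Delta t\,[\bar X_i(n_r)-\theta]-\frac{\Delta^2t^2v}{2}=\Delta t\left(D_r-\frac\Delta2\right).$$

On $B_r$ we have $D_r\le-c_r$, so $t(D_r-\Delta/2)\le\min\{0,-a\}$. Since $\Delta\ge\delta$, the log likelihood ratio is at most $-a\delta$ there. Thus $\Pr(B_r)\le e^{-a\delta}Q_0(B_r)$, and summing over $r$ gives

$$\Pr\{D_T\le0\}\le e^{-a\delta}\,Q_0\{D_T\le0\}.$$

Negating all observations preserves $Q_0$ and $T$ and changes the sign of $D_T$, which is almost surely nonzero. So the last probability is $1/2$. ■

## IV. STATISTICAL VALIDITY

To combine the $k-1$ comparisons we use Harris's inequality, whose short proof we include.

*Lemma 2:* ([4]) If $f$ and $g$ are bounded, measurable, coordinatewise nondecreasing functions of finitely many independent real random variables, then $\mathrm E[fg]\ge\mathrm E[f]\,\mathrm E[g]$.

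*Proof:* For one variable $Y$ with an independent copy $Y'$, take expectations in $[f(Y)-f(Y')][g(Y)-g(Y')]\ge0$. For several variables, condition on the last one and use induction. The two conditional means are nondecreasing in the last variable, so the one-variable case finishes the proof. ■

*Theorem 1:* Suppose that the systems are independent and the rule is scheduled. For every $k\ge2$ and $0<\alpha<1$, KVAS with $h=h_\alpha$ has $\mathrm{PCS}\ge1-\alpha$.

*Proof:* Run through the list without skipping any entry. After $r$ entries, let $D^i_r$ be the sample mean of system 1 minus that of system $i$, and let $c^i_r$ be the right side of (II.1) for this pair. Define

$$C_i=\{\text{for some } r:\ D^i_r\ge c^i_r,\ \text{ and } D^i_q>-c^i_q\text{ for all }q\le r\}.$$

This is the event $\{D_T>0\}$ of Lemma 1, so $\Pr(C_i)\ge1-\frac12e^{-h}$.

While systems 1 and $i$ both survive, KVAS makes exactly these comparisons between them, since a skipped entry changes neither sample size. On $C_i$, therefore, system $i$ never eliminates system 1.

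The thresholds are eventually zero, so the events $C_i$ involve finitely many observations. Their indicators, and all products of their indicators, are nondecreasing in the independent variables $X_{1l}$ and $-X_{jl}$, $j\ge2$. Repeated use of Lemma 2 gives

$$\mathrm{PCS}\ \ge\ \Pr\Big(\bigcap_{i=2}^kC_i\Big)\ \ge\ \left(1-\tfrac12e^{-h}\right)^{k-1}=1-\alpha.\qquad■$$

This completes the proof of the main result. The rest of the section treats the mean-dependent rule and unknown variances. We first show that a larger constant protects against every admissible rule.

*Proposition 1:* Suppose that the systems are independent and the rule is admissible. If $h=\log(k-1)+c$ with $c>0$, then KVAS has $\mathrm{PCS}\ge1-(1+c)e^{-c}$.

*Proof:* Define

$$M_1=\sup_{n\ge1}\left\{\mu_1-\bar X_1(n)-\frac{a\sigma_1^2}{n}\right\},\qquad M_i=\sup_{n\ge1}\left\{\bar X_i(n)-\mu_i-\frac{a\sigma_i^2}{n}\right\}\quad(i\ge2).$$

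These variables are independent and do not involve the rule. If $i$ eliminates 1, then (II.1) gives $M_1+M_i\ge\mu_1-\mu_i-\delta/2\ge\delta/2$.

For $x>0$ and $i\ge2$, the sequence $\exp\{2xn[\bar X_i(n)-\mu_i-x]/\sigma_i^2\}$ is a product of i.i.d. positive factors with mean one. It exceeds $e^{2ax}$ at some $n$ if $M_i>x$. By Ville's inequality, a nonnegative martingale with mean one ever reaches a level $L$ with probability at most $1/L$. Hence $\Pr\{M_i>x\}\le e^{-2ax}$, and by continuity of the bound also $\Pr\{M_i\ge x\}\le e^{-2ax}$. The same holds for $M_1$ by symmetry.

Now condition on $M_1$ and take a union bound over $i$. Since $2aM_1$ is stochastically at most a standard exponential variable,

$$\Pr\Big\{M_1+\max_{i\ge2}M_i\ge\frac\delta2\Big\}\le\mathrm E\min\{1,e^{2aM_1-c}\}\le\int_0^\infty\min\{1,e^{y-c}\}\,e^{-y}\,dy=(1+c)e^{-c}.\qquad■$$

*Remark 1:* For $\alpha=0.05$ we may take $c=4.75$, while $h_{0.05}\ge\log(k-1)+2.27$. So, for independent systems and every $k$, adding $2.5$ to $h_{0.05}$ makes KVAS valid under the mean-dependent rule.

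We turn to UVAS. Part (a) below gives Theorem 2 of [12] for fixed systems. Parts (b) and (c) also allow the means to vary with $\delta$, under further assumptions. The condition $n_0\to\infty$ is part of the asymptotic regime in Lemma 2 of [12].

*Theorem 2:* Consider UVAS as $\delta\to0$, with $k$, $h$ and the variances fixed. Infima are taken over all means with $\mu_1-\mu_i\ge\delta$ for $i\ge2$.

(a) Let the joint distribution of the systems be fixed, with any dependence between them. Use $h=h_\alpha$, any admissible rule and either variance estimate. If $n_0\to\infty$ or $h_\alpha>0$, then $\mathrm{PCS}\to1$.

(b) Let the systems be independent and $n_0\to\infty$. Use $h=h_\alpha$, first-stage variances and a schedule determined by them. Then $\liminf_{\delta\to0}\inf_\mu\mathrm{PCS}\ge1-\alpha$.

(c) Let the systems be independent and $n_0\to\infty$. Use $h=\log(k-1)+c$ with $c>0$, any admissible rule and either variance estimate. Then $\liminf_{\delta\to0}\inf_\mu\mathrm{PCS}\ge1-(1+c)e^{-c}$.

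*Proof:* (a) By the strong law, almost surely there are $N,K<\infty$ and $w>0$, not depending on $\delta$ or the rule, such that:

- $\bar X_1(m)>\bar X_i(n)$ for all $i\ge2$ and $m,n\ge N$;
- all differences of sample means are at most $K$;
- $S_j^2(n)\ge w$ for all $j$ and $n\ge2$.

System 1 can then be eliminated only in a comparison where one sample size is below $N$. This is impossible once $n_0\ge N$. If $h>0$, the threshold in such a comparison is at least $hw/(N\delta)-\delta/2$, which exceeds $K$ for small $\delta$. In either case, almost surely system 1 survives for all small $\delta$. Bounded convergence gives $\mathrm{PCS}\to1$.

For the other two parts fix $0<\eta<1$. Let $G$ be the event that, for every $j$, all estimates of $\sigma_j^2$ that the procedure could use are at least $\eta\sigma_j^2$. Its probability does not depend on the means, and it tends to 1 by the strong law. On $G$, every threshold of UVAS is at least the right side of (II.1) with the true variances and with $\eta a$ in place of $a$.

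(b) For normal data the first-stage variances are independent of the sequences $(\bar X_j(n))_{n\ge n_0}$. Conditioning on them fixes $G$, the schedule and the thresholds, and leaves the law of these sequences unchanged. On $G$, the proof of Theorem 1 therefore applies, with $\eta a$ in Lemma 1. Thus

$$\mathrm{PCS}\ge\Pr(G)\left(1-\tfrac12e^{-\eta h}\right)^{k-1}.$$

Let $\delta\to0$ and then $\eta\to1$.

(c) Take $\eta$ so close to 1 that $c'=\eta h-\log(k-1)>0$. The proof of Proposition 1, with $\eta a$ in place of $a$, gives $\mathrm{PCS}\ge\Pr(G)-(1+c')e^{-c'}$. Let $\delta\to0$ and then $\eta\to1$. ■

## V. COUNTEREXAMPLES

Both examples satisfy the printed hypotheses of Theorem 1 of [12]. In both, $k=2$, $\mu_1-\mu_2=\delta$ and $h=h_\alpha=-\log(2\alpha)$. The parameters are chosen so that KVAS stops at its first comparison, after three observations.

### A. Correlated Systems

The printed theorem asks only that the systems be jointly normal. Let the pairs $(X_{1l},X_{2l})$ be i.i.d. bivariate normal, with unit variances and correlation $-0.9$. Take $\alpha=0.01$ and $\delta^2=3\log50$, so that $a=\delta/3$.

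Either rule gives the third observation to system 1. The right side of (II.1) is then zero, since $\frac32a=\frac\delta2$. The difference $\bar X_1(2)-X_{21}$ has mean $\delta$ and variance $0.5+1+0.9=2.4$. With $\Phi$ the standard normal distribution function,

$$1-\mathrm{PCS}=\Phi\left(-\delta/\sqrt{2.4}\right)=\Phi(-2.211\ldots)>0.013>\alpha.$$

### B. Independent Systems under the Mean-Dependent Rule

Let the systems be independent, with $\sigma_1^2=2$ and $\sigma_2^2=1$. Take $\delta=0.05$ and $\alpha=\frac12e^{-\delta^2/5}<\frac12$, so that $a=\delta/5$. Put $D=X_{11}-X_{21}$, which has variance 3.

- If $D>0$, then $(n_1',n_2')=(2,1)$ and system 1 is sampled. The new difference is $D_+=\bar X_1(2)-X_{21}$, with variance $2$.
- If $D<0$, then $(n_1',n_2')=(1,1)$ and system 2 is sampled, since it has the smaller variance. The new difference is $D_-=X_{11}-\bar X_2(2)$, with variance $5/2$.

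In both cases the right side of (II.1) is zero. Up to a null set, the event of incorrect selection is

$$E=\{D>0,\ D_+<0\}\cup\{D<0,\ D_-<0\}.$$

The correlations of $D$ with $D_+$ and $D_-$ are $\sqrt{2/3}$ and $\sqrt{5/6}$. A centered normal pair $(U,V)$ with correlation $\rho$ has $\Pr\{U>0,V<0\}=\arccos(\rho)/(2\pi)$. So if the two means were equal, $E$ would have probability

$$\frac12+\frac{\arccos\sqrt{2/3}-\arccos\sqrt{5/6}}{2\pi}>0.531.$$

Now raise $\mu_1$ by $\delta$. The likelihood ratio of $(X_{11},X_{12},X_{21},X_{22})$ depends only on $\bar X_1(2)$, which has variance 1. Hence the probability of $E$ changes by at most the total variation distance $2\Phi(\delta/2)-1<0.02$. Therefore

$$1-\mathrm{PCS}>0.51>\alpha.$$

This example also locates a gap in [12]. The lemma quoted there from [6] requires the observation times to have the same conditional law when the path is reflected. Here the first comparison takes place at $t_{12}=1/2$ or at $t_{12}=2/5$, according to the sign of $D$.

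## VI. CONCLUSION

For independent systems and scheduled rules, the finite-time validity of KVAS follows from a likelihood ratio against equal means, a sign change and Harris's inequality. The printed theorem fails if either restriction is removed. For independent systems, a larger constant restores validity under every admissible rule.

Two questions are not settled here. The first is whether $h_\alpha$ suffices for independent systems under the mean-dependent rule when $\alpha$ is small. The second is whether UVAS with $h_\alpha$, updated variances and that rule is asymptotically valid for independent systems, uniformly in the means.
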